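\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\ov}{{\rm ov}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{\LARGE Exact Sample Size for Factor Number Specification\\ in the Large-dimensional Elliptical Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
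\maketitle

Yu, He and Zhang showed that the multivariate Kendall's tau matrix recovers the number of factors in an elliptical factor model, with no moment condition, when the cross-section $N$ and the sample size $T$ both diverge. In this paper we determine how far the condition on $T$ can be relaxed. Suppose that there are between $1$ and $k$ pervasive factors, where $k\ge2$ is fixed, that the location and the radial law are unknown, and that $N\to\infty$. For fixed $T$, no function of the Kendall's tau matrix is uniformly consistent, even with Gaussian data. Among all estimators, a uniformly consistent one exists if and only if $T\ge k+\lfloor(3+\sqrt{8k+1})/2\rfloor$. For every such fixed $T$, if the idiosyncratic scatter matrix has trace of order $N$, the minimax error probability is $N^{-\gamma/2}$ up to logarithmic factors, where $\gamma=\min\{\binom{T-k}{2}-k,\,(T-k)/2\}$. The lower bounds hold already for a multivariate $t$ distribution with known degrees of freedom.

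\vspace{2em}

\section{Introduction}

The number of factors has to be chosen before a factor model can be fitted, and in economics and finance it is often chosen from a short window of data on very many series. It is therefore natural to ask how many observations this choice needs, and whether more are needed when the data are not Gaussian.

The information criteria of Bai and Ng \cite{BN} and the ratio estimators of Ahn and Horenstein \cite{AH} and Xia et al.\ \cite{XLW} were analyzed under moment conditions. Yu, He and Zhang \cite{YHZ} removed these conditions in the Elliptical Factor Model (EFM). Their estimators ``MKER'' and ``MKTCR'' are computed from the eigenvalues of the sample multivariate Kendall's tau matrix $\hat K_y$, and are consistent when $\min\{N,T\}\to\infty$. Later work on heavy-tailed factor models includes He et al.\ \cite{HKYZ}, Qiu et al.\ \cite{QLY}, Hu et al.\ \cite{HXZZ} and Cen et al.\ \cite{CYC}. These papers also let $T$ grow.

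The closest work with $T$ fixed is that of Fortin, Gagliardini and Scaillet. In \cite{FGS1} they gave eigenvalue tests for the factor number. In \cite{FGS2} they allowed the error variance to change over time, exchanged the roles of time and cross-section, and applied classical factor analysis to a $T\times T$ matrix. Their likelihood ratio test, studied conditionally on the factor path, needs positive degrees of freedom. This count of parameters goes back to Ledermann \cite{Led}, and its algebraic meaning is established in \cite{Sha,BtB,DSS}. We borrow both the exchange of roles and the count, and our threshold is the version of Ledermann's bound that suits an unknown location. To our knowledge, these works neither prove that every estimator fails below such a bound nor find the best error probability above it.

In this paper we settle these questions for the EFM with at most $k$ pervasive factors, where $k\ge2$ is fixed. Firstly, the condition $T\to\infty$ in \cite{YHZ} cannot be removed by any transformation or shrinkage of $\hat K_y$. For fixed $T$, every function of this matrix has worst-case error probability bounded away from zero, even with Gaussian data. Secondly, the problem itself needs exactly
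\begin{equation}\label{eq:Tstar}
T^*(k)=k+\Big\lfloor\frac{3+\sqrt{8k+1}}{2}\Big\rfloor=k+\sqrt{2k}+O(1)
\end{equation}
observations. With fewer, no estimator is uniformly consistent. With $T^*(k)$, one estimator is consistent uniformly over all locations and all radial laws. Thirdly, when the idiosyncratic scatter has trace of order $N$, we find the exact power of $N$ in the minimax error probability for every fixed $T\ge T^*(k)$. At $T=T^*(k)$ the rate can be slower than for Gaussian data, and one more observation always restores the Gaussian power. The main technical step is a volume bound that holds uniformly over the radii of the observations, however unequal they are.

The following notation is used. For a matrix $A$, $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, and $\lambda_i(A)$ is the $i$-th largest eigenvalue when $A$ is symmetric. The space $\Sy_n$ of symmetric $n\times n$ matrices carries the Frobenius inner product and the positive semidefinite order $\preceq$. The coordinate vectors are $e_i$, the vector of ones is $\one$, and $\vol$ is Lebesgue measure. We put $n=T-1$ throughout. Positive constants $c,C$ may change from line to line. They may depend on $T$, $k$ and the other fixed quantities in a statement, but never on $N$.

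Section \ref{sec:pre} describes the model. Section \ref{sec:main} gives the lower bounds, the estimator and its properties. Section \ref{sec:num} evaluates the formulas in some cases, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Elliptical Distribution}

\begin{definition}[Elliptical Distribution]
Let $\Sigma=AA^\top$ have rank $q$, where $A$ has $q$ columns. We write $EC(\mu,\Sigma,\xi)$ for the law of $\mu+\xi AU$, where $U$ is uniform on the unit sphere of $\R^q$ and the radial variable $\xi>0$ is independent of $U$.
\end{definition}

Our lower bounds use normal scale mixtures, that is, vectors $\mu+\rho z$ with $z\sim\mathcal N(0,\Sigma)$ and an independent scalar $\rho>0$. These are elliptical. We call the law $\nu$ of $\rho$ \emph{spread} if it dominates a positive multiple of Lebesgue measure on some interval. Every multivariate $t$ distribution, including the Cauchy, has a spread mixing law. The Gaussian distribution corresponds to a point mass.

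\begin{definition}[Multivariate Kendall's tau Matrix]
For observations $y_1,\ldots,y_T$ in $\R^N$,
\[
\hat K_y=\binom T2^{-1}\sum_{s<t}\frac{(y_s-y_t)(y_s-y_t)^\top}{\|y_s-y_t\|^2}.
\]
\end{definition}

\subsection{Elliptical Factor Model}

We observe $y_t=\Lambda F_t+u_t$ for $t=1,\ldots,T$, where $\Lambda$ is an unknown $N\times r$ matrix. It is known that $1\le r\le k$, where $k\ge2$ is fixed and plays the role of $k_{\max}$ in \cite{YHZ}. Fix constants $0<C_2<C_1$.

\begin{asmp}\label{as1}
The vectors $(F_t^\top,u_t^\top)^\top$ are independent with common law $EC(\mu_0,\diag(I_r,\Sigma_u),\xi)$.
\end{asmp}

The location $\mu_0$ and the law of $\xi$ are arbitrary and may change with $N$.

\begin{asmp}\label{as2}
$C_2\le\lambda_m(\Sigma_u)\le\lambda_1(\Sigma_u)\le C_1$ with $m=\min\{N,T\}$.
\end{asmp}

\begin{asmp}\label{as3}
All eigenvalues of $\Lambda^\top\Lambda/N$ lie in $[C_2,C_1]$.
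\end{asmp}

These are the assumptions of \cite{YHZ}, except that $\Lambda^\top\Lambda/N$ need not converge or have distinct eigenvalues. Let $\cP$ be the class of all such models, and let $\cP^+$ be the subclass with $\Tr(\Sigma_u)\ge C_2N$. For an estimator $\hat r$ and a class $\mathcal Q$, put
\[
R(\hat r,\mathcal Q)=\sup_{\mathcal Q}\Pr(\hat r\ne r).
\]
We say that $\hat r$ is uniformly consistent on $\mathcal Q$ if $R(\hat r,\mathcal Q)\to0$ as $N\to\infty$.

The lower bounds hold on a much smaller class. For each $r\le k$, fix an $r\times r$ diagonal matrix $\Sigma_\Lambda^{(r)}$ with distinct diagonal entries in $[C_2,C_1]$. For a fixed law $\nu$, let $\cG(\nu)\subset\cP^+$ consist of the models
\[
y_t=\mu+\rho_tz_t,\qquad \rho_t\sim\nu,\qquad z_t\sim\mathcal N(0,\Lambda\Lambda^\top+C_2I_N),\qquad \Lambda^\top\Lambda/N=\Sigma_\Lambda^{(r)}.
\]
Only $r$, $\mu$ and the orientation of $\Lambda$ are unknown here, and all the assumptions of \cite{YHZ} hold.

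\section{Methodology and Theoretical Properties}\label{sec:main}

We begin with the estimators that see the data only through $\hat K_y$. They include ``MKER'' and ``MKTCR'' with any choice of tuning constants.

\begin{theorem}\label{th:K}
Fix $T\ge2$, $k\ge2$ and any law $\nu$ on $(0,\infty)$, possibly a point mass. There is $c>0$ such that, for all large $N$, every estimator $\hat r$ that is a function of $\hat K_y$ satisfies $R(\hat r,\cG(\nu))\ge c$.
\end{theorem}

Other estimators can do better, for the following reason. Independent noise vectors in high dimension are nearly orthogonal \cite{HMN}. The Gram matrix of the differences $y_t-y_T$, divided by $N$, is therefore close to
\begin{equation}\label{eq:Phi}
\Phi_r(X,d)=XX^\top+\Omega(d),\qquad \Omega(d)=\diag(d_1,\ldots,d_n)+d_T\one\one^\top,
\end{equation}
where $X\in\R^{n\times r}$ holds the differenced factors and $d_t$ is the noise level at time $t$. In the EFM there are $T$ unknown noise levels, whereas Gaussian data have one. A count of parameters suggests that the image of $\Phi_{k-1}$ has codimension $\binom{T-k}{2}-k$ in $\Sy_n$ when this number is positive. For $T\ge k+2$, define
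\[
\gamma(T,k)=\min\bigg\{\binom{T-k}{2}-k,\ \frac{T-k}{2}\bigg\}.
\]
Then $\gamma(T,k)>0$ exactly when $T\ge T^*(k)$, with $T^*(k)$ as in (\ref{eq:Tstar}).

\begin{theorem}\label{th:low}
Fix $T\ge1$, $k\ge2$ and a spread law $\nu$. There is $c>0$ such that, for all large $N$ and every estimator $\hat r$,
\[
R(\hat r,\cG(\nu))\ge\begin{cases}c,&T<T^*(k),\\ c\,N^{-\gamma(T,k)/2},&T\ge T^*(k).\end{cases}
\]
\end{theorem}

The two terms of $\gamma$ describe two ways of losing a factor. The first arises when a change of the noise levels absorbs a factor of ordinary size. The second arises when the realized factors are almost collinear. To match Theorem \ref{th:low}, we must show that no other degenerate configuration, at any scale, is more likely by a power of $N$. This is the content of the next lemma. Its matrix $H$ will encode the radii, so the uniformity in $H$ matters.

\begin{lemma}\label{lem:vol}
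Let $r\ge2$ and $T\ge r+3$. Let $H\in\Sy_n$ have zero diagonal and $\|H\|_F=1$, and let $\cL$ be the span of $H$ and the diagonal matrices. Let $\mathcal B(\ep)$ be the set of $X\in\R^{n\times r}$ with $\|X\|\le1$ such that
\[
{\rm dist}(XX^\top-X'X'^\top,\cL)\le\ep\quad\text{for some }X'\in\R^{n\times(r-1)}\text{ with }\|X'\|\le1.
\]
Then $\vol\,\mathcal B(\ep)\le C\ep^{\gamma(T,r)}\ln^{2T}(1/\ep)$ for $0<\ep\le1/3$, where $C$ depends only on $T$.
\end{lemma}

We now construct the estimator. It keeps the normalization by pairwise distances that is used in $\hat K_y$, but does not average over the pairs.

\vspace{1em}
\noindent\textbf{Estimator: Minimum Spatial-sign Discrepancy (MSD)}
\vspace{1em}

For $s\ge1$, let
\begin{equation}\label{eq:D}
D_s=\inf_{\substack{x_1,\ldots,x_T\in\R^s\\ d_1,\ldots,d_T\ge0}}\ \max_{t}\max_{a,b\ne t}
\frac{\big|(y_a-y_t)^\top(y_b-y_t)-(x_a-x_t)^\top(x_b-x_t)-d_t-d_aI(a=b)\big|}{\|y_a-y_t\|\,\|y_b-y_t\|}.
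\end{equation}
With $\ep_N=N^{-1/2}\ln^2N$, define
\[
\hat r_{MSD}=\min\{1\le s\le k: D_s\le\ep_N\},
\]
and put $\hat r_{MSD}=k$ if the set is empty. The configurations fitted in (\ref{eq:D}) are those of the extended Euclidean model in multidimensional scaling \cite{WC}. The estimator is invariant under translation and rescaling of the data, and it does not use $C_1$ or $C_2$.

\begin{theorem}\label{th:up}
Fix $k\ge2$ and $T\ge T^*(k)$. As $N\to\infty$,
\[
R(\hat r_{MSD},\cP)\to0\qquad\text{and}\qquad R(\hat r_{MSD},\cP^+)\le CN^{-\gamma(T,k)/2}\ln^CN.
\]
\end{theorem}

The three theorems give the exact replacement for the condition $T\to\infty$.

\begin{corollary}\label{cor:seq}
Fix $k\ge2$, let $N\to\infty$, and let $T=T_N\ge2$ be any sequence. A uniformly consistent estimator on $\cP$ exists if and only if $T_N\ge T^*(k)$ for all large $N$. It can be a function of $\hat K_y$ only if $T_N\to\infty$.
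\end{corollary}

The proofs also show how far Assumption \ref{as3} can be weakened in a short panel.

\begin{corollary}\label{cor:weak}
Fix $T$, $k\ge2$ and a known $\alpha\in(0,1]$. In the definition of $\cP^+$, replace $\Lambda^\top\Lambda/N$ by $\Lambda^\top\Lambda/N^\alpha$. A uniformly consistent estimator on this class exists if and only if $T\ge T^*(k)$ and $\alpha>1/2$. In that case the minimax error probability is $N^{-(\alpha-1/2)\gamma(T,k)}$ up to logarithmic factors.
\end{corollary}

For comparison we record the Gaussian case. Its upper bound rests on the equality of the smallest limiting eigenvalues, an idea used in \cite{FGS1}.

\begin{proposition}\label{pr:gauss}
Fix $k\ge2$ and $T\ge k+2$. On the Gaussian members of $\cP^+$, the minimax error probability is $N^{-(T-k)/4}$ up to logarithmic factors.
\end{proposition}

\begin{remark}
Passing from Gaussian to elliptical data thus raises the required sample size by at least $\sqrt{2k}-O(1)$. This cost is not caused by heavy tails, since Theorem \ref{th:low} applies when $\rho_t$ is uniform on $[1,1.001]$. Conversely, Theorem \ref{th:up} shows that no radial law costs more, either in the threshold or in the power of $N$.
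\end{remark}

\section{Numerical Illustration}\label{sec:num}

Table \ref{tab} evaluates the formulas of Section \ref{sec:main} and involves no simulation. The value $k=8$ is the default upper bound in the numerical work of \cite{YHZ}. For this value, 13 observations allow uniform consistency in the EFM and 12 do not, while 10 are enough for Gaussian data. If $T>T^*(k)$, then $\binom{T-k}{2}-k\ge T-k$, so the elliptical and Gaussian powers agree.

\begin{table}[htbp]
\centering
\caption{Minimal sample size and minimax error probability on $\cP^+$, up to logarithmic factors.}\label{tab}
\vspace{0.2cm}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccccc}
\toprule
$k$&2&3&5&8&10&20\\
\midrule
$T^*(k)$&5&7&9&13&16&27\\
Elliptical, $T=T^*(k)$&$N^{-1/2}$&$N^{-1}$&$N^{-1/2}$&$N^{-1}$&$N^{-3/2}$&$N^{-1/2}$\\
Gaussian, $T=T^*(k)$&$N^{-3/4}$&$N^{-1}$&$N^{-1}$&$N^{-5/4}$&$N^{-3/2}$&$N^{-7/4}$\\
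Both, $T=T^*(k)+1$&$N^{-1}$&$N^{-5/4}$&$N^{-5/4}$&$N^{-3/2}$&$N^{-7/4}$&$N^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

In the EFM with at most $k$ pervasive factors and $N\to\infty$, a diverging sample size is necessary for estimators based on the multivariate Kendall's tau matrix, whereas $T^*(k)$ observations are necessary and sufficient for estimators in general. On $\cP^+$ we have also found the exact power of $N$ in the minimax error probability for each fixed $T\ge T^*(k)$.

We have not determined the logarithmic factors or the dependence of the constants on $T$. The estimator $\hat r_{MSD}$ serves to show that the lower bounds are sharp. It requires a nonconvex minimization, in a dimension that does not depend on $N$, and we make no claim about its performance at moderate $N$.

\clearpage
\begin{center}APPENDIX: PROOFS OF MAIN RESULTS\end{center}
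\appendix

\section{Standard Facts}

\begin{description}
\item[(F1)] Esseen's inequality \cite{Ess}. A random vector $V$ in a Euclidean space of dimension $p$ satisfies
\[
\Pr(\|V\|\le\ep)\le C_p\,\ep^p\int_{\|\theta\|\le1/\ep}\big|{\rm E}\,e^{{\rm i}\langle\theta,V\rangle}\big|\,d\theta.
\]
\item[(F2)] Jacobians \cite[Chapters 2 and 3]{Mui}. Under Lebesgue measure on $X\in\R^{n\times s}$ with $s\le n$, the nonzero eigenvalues of $XX^\top$ have density $c\prod_a\lambda_a^{(n-s-1)/2}\prod_{a<b}|\lambda_a-\lambda_b|$, and the eigenvectors are uniformly distributed given the eigenvalues. If $s=n$, then $W=XX^\top$ has density $c\det(W)^{-1/2}$. Under Lebesgue measure on $\Sy_n$, the eigenvalues have density $c\prod_{a<b}|\lambda_a-\lambda_b|$.
\item[(F3)] The overlap $\ov(P,Q)=\int\min\{dP,dQ\}$ is a lower bound for the sum of the two error probabilities of any test between $P$ and $Q$. It is jointly concave and does not decrease under a common Markov kernel. If $P\ge cP'$ and $Q\ge cQ'$, then $\ov(P,Q)\ge c\,\ov(P',Q')$.
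\end{description}
We write $M=n(n+1)/2$ for the dimension of $\Sy_n$.

\section{Proofs of the Lower Bounds}

\noindent\textbf{Proof of Theorem \ref{th:K}.}
We compare $r=1$ with $r=2$, and in both cases we give $\Lambda$ a uniformly random orientation. The law of $\hat K_y$ is then invariant under orthogonal conjugation, so its conditional law given its eigenvalues does not depend on $r$. Since $\hat K_y$ has trace one and rank at most $T-1$, its eigenvalues are determined by $\Psi=(\psi_2,\ldots,\psi_{T-1})$, where $\psi_p$ is their $p$-th elementary symmetric function. By (F3), it suffices to bound the overlap of the two laws of $\Psi$ from below. This is trivial for $T=2$, so let $T\ge3$.

The traces of the powers of $\hat K_y$ are rational functions of the $T\times T$ Gram matrix of the vectors $y_t-\mu$. Hence $\Psi$ is a rational function of that matrix. It is scale invariant and smooth at every positive definite matrix.

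We first show that the map $x\mapsto\Psi(xx^\top+I_T)$ from $\R^T$ to $\R^{T-2}$ has a surjective differential at some point. The matrix $xx^\top+I_T$ is the Gram matrix of the points $p_t=(x_t,e_t)\in\R^{1+T}$. Suppose that the gaps $g_t=x_{t+1}-x_t$ satisfy $1\le g_1\le\cdots\le g_n$, and put $v_t=(p_{t+1}-p_t)/g_t$. Then $1\le\|v_t\|^2\le3$. For $s<t$ we have $p_t-p_s=\sum_{a=s}^{t-1}g_av_a$ and $\|p_t-p_s\|\ge\sum_{a=s}^{t-1}g_a$. By Jensen's inequality, the Kendall's tau matrix $\hat K_p$ of these points satisfies
\[
c\sum_{a=1}^nv_av_a^\top\preceq\hat K_p\preceq\sum_{a=1}^nv_av_a^\top,
\]
where the lower bound keeps only the adjacent pairs. The vectors $e_{t+1}-e_t$ are linearly independent, so the Gram matrix of the $v_a$ lies between two constant multiples of $\one\one^\top+\diag(g_1^{-2},\ldots,g_n^{-2})$. Summing the principal minors of the last matrix gives
\[
c\,(g_1\cdots g_{p-1})^{-2}\le\psi_p\le C\,(g_1\cdots g_{p-1})^{-2},\qquad 2\le p\le T-1.
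\]
Take $g_t=\tau^{b_t}$, where $0<b_1<\cdots<b_n$ are linearly independent over the rationals, and let $\tau\to\infty$. Distinct monomials in $\psi_2,\ldots,\psi_{T-1}$ then have distinct orders in $\tau$, so no nonzero polynomial in these functions vanishes identically. They are thus algebraically independent rational functions of $x$. By the Jacobian criterion, their differential has rank $T-2$ at some $x^*\in\R^T$.

Now let $\rho_0>0$ be in the support of $\nu$, and put $P=\diag(\rho_1,\ldots,\rho_T)/\rho_0$. Expanding the $z_t$ in an eigenbasis of their covariance shows that the Gram matrix of the $y_t-\mu$ is a multiple of $P(xx^\top+\Gamma)P$. Here $x$, $\Gamma$ and $P$ are independent, and $x$ is a centered Gaussian vector whose covariance converges to a positive multiple of $I_T$. If $r=1$, then $N\Gamma$ is a standard Wishart matrix with $N-1$ degrees of freedom. If $r=2$, then $\Gamma=x'x'^\top+W/N$, where $x'$ is another such Gaussian vector and $W$ is an independent standard Wishart matrix with $N-2$ degrees of freedom. In both cases, any fixed neighborhood of $(I_T,I_T)$ contains $(P,\Gamma)$ with probability bounded below for large $N$.

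Append two linear coordinates to $x\mapsto\Psi(xx^\top+I_T)$ so that it becomes a local diffeomorphism at $x^*$. By the inverse function theorem with parameters, there are a neighborhood of $(I_T,I_T)$ and a ball in $\R^{T-2}$ with the following property. For every $(P,\Gamma)$ in the neighborhood, the conditional law of $\Psi$ dominates $c$ times Lebesgue measure on the ball. The ball is the same for $r=1$ and $r=2$, so the overlap is bounded below.\qed

\vspace{1em}
To prove Theorem \ref{th:low}, we need two lemmas.

\begin{lemma}\label{lem:vec}
Let $1\le p<L$. There are nonzero vectors $v_1,\ldots,v_L$ that span $\R^p$, sum to zero, and whose outer products $v_tv_t^\top$ span a space of dimension $\min\{L,p(p+1)/2\}$.
\end{lemma}

\begin{proof}
Start with $e_1,\ldots,e_p,\one$, whose outer products are independent if $p\ge2$. Add vectors of the form $e_a+e_b$ that enlarge the span of the outer products for as long as this is possible, and arbitrary nonzero vectors afterwards, stopping at $L$ vectors. Each vector lies in the span of the others, so a generic linear relation among them has no zero coefficient. Multiply each vector by its coefficient.
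\end{proof}

\begin{lemma}\label{lem:ov}
Fix $k\ge2$, $T\ge k+2$ and $b>0$. Let $Q_s$ be the law of $\Phi_s(X,d)+\ep E$, where $X$, $d$ and $E$ are independent and uniform on $\{X\in\R^{n\times s}:\|X\|\le1\}$, on $[0,b]^T$ and on the unit ball of $\Sy_n$. Then, for all $\ep>0$,
\[
\ov(Q_{k-1},Q_k)\ge c\min\{1,\ep\}^{\max\{\gamma(T,k),0\}}.
\]
\end{lemma}

\begin{proof}
Put $j=T-k$ and $\omega=\binom j2-k=\binom{j+1}2-T$. If $\Phi_{k-1}$ and $\Phi_k$ can be coupled to lie within $\ep/2$ of each other with probability $\pi$, then concavity gives $\ov(Q_{k-1},Q_k)\ge2^{-M}\pi$. For $\ep$ bounded away from zero this proves the lemma, by using the same $d$ and requiring both matrices $X$ to be small. So let $\ep$ be small.

\emph{The bound $c\ep^{j/2}$.} Fix a small closed box inside $\{1>\lambda_1>\cdots>\lambda_{k-1}>0\}$. By (F2), for $s=k-1$ the nonzero eigenvalues of $XX^\top$ have density at least $c$ on this box. For $s=k$, restrict to the event $\lambda_k\le\ep/2$. On the box, the first $k-1$ eigenvalues then have density at least
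\[
c\int_0^{\ep/2}\lambda^{(n-k-1)/2}\,d\lambda\ge c\,\ep^{j/2}.
\]
We can therefore make the first $k-1$ eigenvalues, their eigenvectors and $d$ agree, with $\lambda_k\le\ep/2$, on an event of probability $c\ep^{j/2}$. This gives the bound. The argument works equally when $d$ is a constant.

\emph{The bound $c\ep^{\omega_+}$ when $\omega<j/2$, where $\omega_+=\max\{\omega,0\}$.} Suppose that $X$ has full column rank and that the columns of $B$ form a basis of $\ker X^\top$. The matrices $\dot XX^\top+X\dot X^\top$ fill the kernel of the map $S\mapsto B^\top SB$. Hence the image of the differential of $\Phi_s$ at $(X,d)$ has codimension
\begin{equation}\label{eq:codim}
\binom{n-s+1}{2}-\dim{\rm span}\{v_tv_t^\top:1\le t\le T\},
\end{equation}
where $v_1^\top,\ldots,v_n^\top$ are the rows of $B$ and $v_T=-v_1-\cdots-v_n$.

Consider the affine space of tuples $(v_1,\ldots,v_T)$ in $\R^j$ with $v_1=e_1$ and sum zero. Let $\bar v_t\in\R^{j-1}$ be $v_t$ without its first coordinate. We impose two conditions:
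\begin{itemize}
\item[(i)] the $v_t$ span $\R^j$, and their outer products span a space of dimension $\min\{T,\binom{j+1}2\}$;
\item[(ii)] the outer products of $\bar v_2,\ldots,\bar v_T$ span $\Sy_{j-1}$.
\end{itemize}
Both conditions are Zariski open. Lemma \ref{lem:vec} and a change of basis show that (i) can be met. Since $\omega\le j-1$, we have $T-1\ge\binom j2$, and Lemma \ref{lem:vec} with $(p,L)=(j-1,T-1)$ shows that (ii) can be met. Thus some tuple satisfies both.

Let $B$ have rows $v_1^\top,\ldots,v_n^\top$, and let the columns of $X'$ be a basis of $\ker B^\top$, scaled so that $\|X'\|<1/2$. There are $n-j=k-1$ such columns. Let $d'$ be the center of $[0,b]^T$. For a small fixed $\tau>0$, put $X=(X',\sqrt\tau e_1)$ and $d=d'-\tau e_1$. Then
\[
S_0:=\Phi_{k-1}(X',d')=\Phi_k(X,d),
\]
and both parameter points are interior. The matrix $X$ has full column rank, and the last $j-1$ columns of $B$ form a basis of $\ker X^\top$. By (\ref{eq:codim}) and (ii), $\Phi_k$ is a submersion at $(X,d)$. So $Q_k$ has density at least $c$ on a fixed ball around $S_0$.

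By (\ref{eq:codim}) and (i), $\Phi_{k-1}$ has rank $M-\omega_+$ at $(X',d')$. This is the largest value that (\ref{eq:codim}) allows, so the rank is locally constant. The constant rank theorem gives a compact embedded disc $\mathcal V$ of dimension $M-\omega_+$, inside the above ball, such that
\[
\Pr(\|\Phi_{k-1}-S\|_F\le\ep/2)\ge c\,\ep^{M-\omega_+}\qquad\text{for all }S\in\mathcal V.
\]
Hence $Q_{k-1}$ has density at least $c\ep^{-\omega_+}\ge c$ within distance $\ep/2$ of $\mathcal V$. That neighborhood has volume at least $c\ep^{\omega_+}$, and both densities are at least $c$ on it.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:low}.}
Observations can be discarded, and $k+2<T^*(k)$, so we may assume $T\ge k+2$. We compare $r=k-1$ with $r=k$. Give $\Lambda$ a uniformly random orientation, and let $\mu\sim\mathcal N(0,L^2I_N)$ independently. Let $\Delta$ be the $n\times N$ matrix with rows $(y_t-y_T)^\top$. The data are equivalent to $(\mu+\rho_Tz_T,\Delta)$. As $L\to\infty$ with $N$ fixed, the total variation distance between the law of this pair and that of $(\mu,\Delta)$ tends to zero by dominated convergence. Moreover, $\mu$ is independent of $\Delta$.

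The law of $\Delta$ is invariant under right multiplication by orthogonal matrices. Its conditional law given $S=\Delta\Delta^\top/(C_2N)$ therefore does not depend on $r$. By (F3), $2R(\hat r,\cG(\nu))$ is at least the overlap of the two laws of $S$.

Put $d_t=\rho_t^2$, and let $\ell_i$ be the diagonal entries of $\Sigma_\Lambda^{(r)}$. Given $d$, we have $S=XX^\top+W/N$. The columns of $X$ are independent with laws $\mathcal N(0,(\ell_i/C_2+1/N)\Omega(d))$, and $W$ is an independent Wishart matrix with $N-r$ degrees of freedom and scale $\Omega(d)$. Thus
\[
S=\Phi_r(X,d)+N^{-1/2}E,\qquad E=\sqrt N\{W/N-\Omega(d)\}.
\]
Since $\nu$ is spread, the law of $d$ dominates a multiple of Lebesgue measure on some cube $[d_0,d_0+b]^T$ with $d_0>0$. On this cube, $\Omega(d)$ stays in a compact set of positive definite matrices. By the Wishart density and Stirling's formula, the density of $\Omega(d)^{-1/2}E\,\Omega(d)^{-1/2}$, which does not depend on $d$, converges locally uniformly to a nondegenerate Gaussian density on $\Sy_n$.

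So for large $N$, the law of $(X,d-d_0\one,E)$ dominates $c$ times the uniform law in Lemma \ref{lem:ov}. As $\Omega$ is linear, the law of $S-\Omega(d_0\one)$ dominates $cQ_r$ with $\ep=N^{-1/2}$. Lemma \ref{lem:ov} and (F3) complete the proof.\qed

\section{Proofs of the Upper Bounds}

\noindent\textbf{Proof of Lemma \ref{lem:vol}.}
Put $j=T-r\ge3$ and $\omega=\binom{j+1}2-T=\binom j2-r$. Note that $n\ge4$ and $\dim\cL=T$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections of $\Sy_n$ onto $\cL$ and $\cL^\perp$. For $\Theta\in\Sy_n$ with singular values $s_1\ge\cdots\ge s_n$, write
\[
\theta_a=1+s_a,\qquad h(\Theta)=\prod_{a=1}^n\theta_a^{-(r-1/2)}.
\]
The proof has four steps.
\begin{description}
\item[Step 1] We show that $\vol\,\mathcal B(\ep)\le C\ep^\omega\mathcal I$, where $\mathcal I$ is the integral of $h$ over $\{\Theta\in\cL^\perp:\|\Theta\|_F\le1/\ep\}$.
\item[Step 2] We bound $\mathcal I$ by an integral over $\Sy_n$ that contains a small ball probability $\pi(\Theta)$.
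\item[Step 3] We bound $\pi(\Theta)$ uniformly in $H$.
\item[Step 4] We integrate over the eigenvalues of $\Theta$.
\end{description}

\textbf{Proof of Step 1.}
Let $X'\in\R^{n\times(r-1)}$ satisfy $\|X'\|\le1$. We claim that
\begin{equation}\label{eq:fiber}
\vol\{Z\in\R^{n\times(r-1)}:\|Z\|\le C,\ \|ZZ^\top-X'X'^\top\|_F\le C\ep\}\ge c\,\ep^{M-\binom{j+1}2}.
\end{equation}
After a rotation of $\R^n$, the last $j$ rows of $X'$ vanish. Let $A$ be the upper left $(r-1)\times(r-1)$ block of $X'X'^\top$. Take any $Z$ whose last $j$ rows have entries in $[-\ep,\ep]$ and whose upper square block $Z_1$ satisfies $A\preceq Z_1Z_1^\top\preceq A+\ep I$. Such a $Z$ belongs to the set in (\ref{eq:fiber}). The density $c\det(W)^{-1/2}$ in (F2) is bounded below on bounded sets, so these matrices have volume at least $c\ep^{j(r-1)+\binom r2}$. This exponent equals $M-\binom{j+1}2$, which proves the claim.

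By (\ref{eq:fiber}) and Fubini's theorem,
\[
\vol\,\mathcal B(\ep)\le C\ep^{\binom{j+1}2-M}\Pr\{\|\Pi^\perp(XX^\top-ZZ^\top)\|_F\le C\ep\},
\]
where $X$ and $Z$ are now independent standard Gaussian matrices with $r$ and $r-1$ columns. The characteristic function of $XX^\top-ZZ^\top$ at $\Theta$ has modulus $\det(I+4\Theta^2)^{-(2r-1)/4}\le Ch(\Theta)$. Applying (F1) in $\cL^\perp$, which has dimension $M-T$, finishes the step.

\vspace{0.5em}
\textbf{Proof of Step 2.}
Every $\Theta\in\cL^\perp$ has trace zero, so $\theta_1\le n\theta_2$. Each $\theta_a$ changes by at most a constant factor if we add a matrix of norm at most one to $\Theta$, or if we replace $\Theta$ by $G\Theta G^\top$ with $\|G-I\|\le1/2$. Let
\[
\mathcal E_C=\{\Theta\in\Sy_n:\theta_1\le C/\ep,\ \theta_1\le C\theta_2\}.
\]
Integrating also over the unit ball of $\cL$ gives $\mathcal I\le C\int_{\mathcal E_C}h(\Theta)I(\|\Pi\Theta\|_F\le1)\,d\Theta$. Substitute $G\Theta G^\top$ for $\Theta$, which has a bounded Jacobian, and average over $\|G-I\|\le1/2$. The standard Gaussian density is bounded below on this set of matrices. With a larger $C$, we obtain
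\[
\mathcal I\le C\int_{\mathcal E_C}h(\Theta)\,\pi(\Theta)\,d\Theta,\qquad \pi(\Theta)=\Pr\{\|\Pi(G\Theta G^\top)\|_F\le1\},
\]
where $G$ is a standard Gaussian $n\times n$ matrix.

\vspace{0.5em}
\textbf{Proof of Step 3.}
Applying (F1) in $\cL$ gives
\[
\pi(\Theta)\le C\int_{B\in\cL,\ \|B\|_F\le1}\ \prod_{a=1}^n\det(I+4s_a^2B^2)^{-1/4}\,dB.
\]
Write $B=\diag(b_1,\ldots,b_n)+uH$. These coordinates are orthonormal, so they all lie in $[-1,1]$. The factors with $a=1,2$ are together at most $|\det(I+{\rm i}s_2B)|^{-1}$. For $a=3,4$, the $a$-th factor is at most $(1+s_a^2u^2)^{-1/4}$, because $\|B\|_F\ge|u|$. The other factors are at most one. We will use the elementary bound
\begin{equation}\label{eq:one}
\sup_{\beta\in\R}\int_{-1}^1\{1+(sx+\beta)^2\}^{-1/2}\,dx\le\frac{C\ln(2+s)}{1+s},\qquad s\ge0.
\end{equation}

Let $A_t$ be the leading $t\times t$ block of $I+{\rm i}s_2B$, with $\det A_0=1$. By Schur's formula,
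\[
\det A_t/\det A_{t-1}=1+{\rm i}s_2b_t+v^\top A_{t-1}^{-1}v,
\]
where $v$ is a real vector, and neither $v$ nor $A_{t-1}$ depends on $b_t$. The real part of $(I+{\rm i}S)^{-1}$ is $(I+S^2)^{-1}$ for real symmetric $S$, so this ratio has real part at least one. We integrate over $b_n,\ldots,b_1$ in this order, using (\ref{eq:one}) each time. We then integrate over $u$, using the Cauchy--Schwarz inequality and (\ref{eq:one}). On $\mathcal E_C$ the result is
\[
\pi(\Theta)\le C\,\theta_2^{-n}(\theta_3\theta_4)^{-1/2}\ln^{n+1}(1/\ep)\le C\,\theta_1^{-n}(\theta_3\theta_4)^{-1/2}\ln^{n+1}(1/\ep).
\]

\textbf{Proof of Step 4.}
By (F2), the density of the eigenvalues of $\Theta$ is at most $C\prod_a\theta_a^{n-a}$. Since $n-r+1=j$,
\[
\mathcal I\le C\ln^{n+1}(1/\ep)\int_{C/\ep\ge\theta_1\ge\cdots\ge\theta_n\ge1}\theta_1^{-n}(\theta_3\theta_4)^{-1/2}\prod_{a=1}^n\theta_a^{\,j-a+1/2}\ \prod_{a=1}^n\frac{d\theta_a}{\theta_a}.
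\]
In the variables $\ln\theta_a$, the domain is a simplex of volume at most $C\ln^n(1/\ep)$, and the logarithm of the integrand is linear. The maximum is therefore at a vertex, where the first $p$ of the $\theta_a$ equal $C/\ep$ and the others equal one. The integrand there is $(C/\ep)^{\beta_p}$, where $\beta_0=0$ and
\[
\beta_p=\frac{j^2}{2}-T-\frac{(j-p)^2}{2}+\begin{cases}1,&p=1,2,\\ 1/2,&p=3,\\ 0,&p\ge4.\end{cases}
\]
If $j\ge4$, then $\beta_p\le j^2/2-T$ for all $p\ge1$. If $j=3$, then $\beta_p\le5-T\le0$ for all $p\ge1$. Hence
\[
\mathcal I\le C\ep^{-\max\{0,\,j^2/2-T\}}\ln^{2n+1}(1/\ep).
\]
Finally, $\omega-\max\{0,j^2/2-T\}=\min\{\omega,j/2\}=\gamma(T,r)$, and Step 1 gives the lemma.\qed

\vspace{1em}
\noindent\textbf{Proof of Theorem \ref{th:up}.}
Let $N\ge T$. Write $\Sigma_u=AA^\top$, where $A$ has full column rank, and let $q=r+{\rm rank}(\Sigma_u)$. Assumption \ref{as2} gives $q\ge r+2$. By Assumption \ref{as1},
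\[
y_t=\mu+\rho_tz_t,\qquad z_t=(\Lambda,A)V_t,\qquad \rho_t=\xi_t/\sqrt q,
\]
where the $V_t$ are independent and uniform on the sphere of radius $\sqrt q$ in $\R^q$. We condition on $\rho_1,\ldots,\rho_T$, which are independent of the $V_t$. No constant below depends on them. We call a probability negligible if it is $O(N^{-L})$ for every $L$, uniformly on $\cP$.

Let $f_t$ consist of the first $r$ coordinates of $V_t$, and put $\phi_t=(\Lambda^\top\Lambda/N)^{1/2}f_t$. The density of $f_t$ is
\[
\frac{\Gamma(q/2)}{\Gamma((q-r)/2)(\pi q)^{r/2}}\Big(1-\frac{\|f\|^2}{q}\Big)^{(q-r-2)/2},\qquad \|f\|^2<q,
\]
so $\phi_t$ has density at most $C$. With $\sigma^2=\Tr(\Sigma_u)/N$, we have
\[
\frac{z_a^\top z_b}{N}=\phi_a^\top\phi_b+\sigma^2I(a=b)+E_{ab},\qquad E_{ab}=V_a^\top QV_b-\Tr(Q)I(a=b),
\]
where
\[
Q=\frac1N\begin{pmatrix}0&\Lambda^\top A\\ A^\top\Lambda&A^\top A\end{pmatrix},\qquad \|Q\|_F^2\le\frac{(2k+1)C_1^2}{N}.
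\]
Each $E_{ab}$ is a homogeneous form in the $V_t$, because $E_{aa}=V_a^\top\{Q-q^{-1}\Tr(Q)I\}V_a$. Multiplying each $V_t$ by an independent $(\chi^2_q/q)^{1/2}$ makes it standard Gaussian. By Jensen's inequality, this does not decrease the absolute moments of order $p\ge2$ of such a form. The moment bounds for Gaussian linear and centered quadratic forms then give $({\rm E}|E_{ab}|^p)^{1/p}\le CpN^{-1/2}$ and $({\rm E}\|\phi_t\|^p)^{1/p}\le C\sqrt p$. With $\delta=\max_{a,b}|E_{ab}|$, it follows that
\begin{equation}\label{eq:tail}
\Pr(\delta>xN^{-1/2})\le Ce^{-cx},\qquad \Pr(\max_t\|\phi_t\|>x)\le Ce^{-cx^2}.
\end{equation}
Since $D_s$ is nonincreasing in $s$, an error occurs only if $D_r>\ep_N$, or if $r\ge2$ and $D_{r-1}\le\ep_N$.

\emph{Overestimation.} In (\ref{eq:D}), take $x_t=\sqrt N\rho_t\phi_t$ and $d_t=N\sigma^2\rho_t^2$. The numerator is then at most $N\delta(\rho_a+\rho_t)(\rho_b+\rho_t)$. Hence $D_r\le\delta/\eta$, where
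\[
\eta:=\min_{a\ne t}\frac{\|y_a-y_t\|^2}{N(\rho_a+\rho_t)^2}\ge\min_{a\ne t}\Big\|\frac{\rho_a\phi_a-\rho_t\phi_t}{\rho_a+\rho_t}\Big\|^2+\frac{\sigma^2}{2}-\delta.
\]
Each vector on the right has density at most $C$, since one of its two coefficients is at least $1/2$ in absolute value. So $\eta\ge1/\ln N$ and $\delta\le N^{-1/2}\ln N$ with probability tending to one, uniformly on $\cP$, and then $D_r\le\ep_N$. On $\cP^+$ we have $\eta\ge C_2/2-\delta$, and (\ref{eq:tail}) shows that $\Pr(D_r>\ep_N)$ is $O(N^{-L})$ for every $L$.

\emph{Underestimation.} Let $r\ge2$. The statistic $D_s$ does not depend on the order of the observations, so we may assume that $\rho_T$ is the smallest radius. For $a,b\le n$, put
\[
w_a=\rho_T/\rho_a\in(0,1],\qquad G_{ab}=\frac{(y_a-y_T)^\top(y_b-y_T)}{N\rho_a\rho_b}.
\]
Let $X\in\R^{n\times r}$ have rows $(\phi_a-w_a\phi_T)^\top$. Conditioning on $\phi_T$ shows that $X$ has density at most $C$. Also
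\[
\|G-XX^\top-\sigma^2(I+ww^\top)\|_F\le C\delta.
\]
By (\ref{eq:tail}), outside an event of negligible probability we have $\delta\le\ep_N$, $\|X\|\le C\ln N$ and $G_{aa}\le C\ln^2N$ for all $a$.

Suppose also that $D_{r-1}\le\ep_N$. Choose a configuration with discrepancy at most $2\ep_N$ in (\ref{eq:D}), and keep only the terms with $t=T$. Dividing its fitted values by $N\rho_a\rho_b$ gives a matrix
\[
G'=X'X'^\top+D'+d'ww^\top,\qquad |G'_{ab}-G_{ab}|\le2\ep_N\sqrt{G_{aa}G_{bb}}.
\]
Here $X'$ has $r-1$ columns, $D'$ is diagonal and nonnegative, and $d'\ge0$. The diagonal of $G'$ shows that $\|X'\|\le C\ln N$.

Let $H$ be the off-diagonal part of $ww^\top$, normalized in Frobenius norm. Then $I$, $D'$ and $ww^\top$ all lie in the space $\cL$ of Lemma \ref{lem:vol}, so
\[
{\rm dist}(XX^\top-X'X'^\top,\cL)\le C\ep_N\ln^2N.
\]
For a large enough constant $C'$, this means that $X/(C'\ln N)\in\mathcal B(\ep_N)$. The set $\mathcal B(\ep_N)$ is nonrandom given the radii, and $T\ge T^*(k)\ge r+3$. By Lemma \ref{lem:vol} and the density bound for $X$, this event has probability at most $C\ep_N^{\gamma(T,r)}\ln^CN$. Since $\gamma(T,r)\ge\gamma(T,k)>0$, both assertions follow.\qed

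\section{Proofs of the Corollaries and Proposition \ref{pr:gauss}}

\noindent\textbf{Proof of Corollary \ref{cor:seq}.}
If $T_N\ge T^*(k)$ for all large $N$, apply Theorem \ref{th:up} to the first $T^*(k)$ observations. Otherwise $T_N$ equals a constant below $T^*(k)$ along a subsequence, and Theorem \ref{th:low} applies. If $T_N$ does not tend to infinity, it is constant along a subsequence, and Theorem \ref{th:K} applies.\qed

\vspace{1em}
\noindent\textbf{Proof of Corollary \ref{cor:weak}.}
Put $\kappa=N^{\alpha-1}$. For the lower bound, repeat the proof of Theorem \ref{th:low} with $\Lambda^\top\Lambda=N^\alpha\Sigma_\Lambda^{(r)}$. Now $S=\kappa XX^\top+\Omega(d)+N^{-1/2}E$, where $(X,d,E)$ satisfies the same lower bound on its law as before. The cube $[d_0,d_0+b]^T$ contains $\lfloor1/\kappa\rfloor^T$ translates of $[0,\kappa b]^T$ with disjoint interiors, and they fill at least a fraction $2^{-T}$ of it. Under the uniform laws, and given that $d$ lies in one of these translates, $S/\kappa$ has the law $Q_r$ with $\ep=N^{-1/2}/\kappa=N^{1/2-\alpha}$, up to a shift that does not depend on $r$. By concavity and Lemma \ref{lem:ov}, the overlap is at least $c\min\{1,N^{1/2-\alpha}\}^{\max\{\gamma(T,k),0\}}$.

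For the upper bound, let $\alpha>1/2$. Restrict the infimum in (\ref{eq:D}) to configurations with
\[
\|x_a-x_t\|^2\le\kappa\ln^3N\,\|y_a-y_t\|^2\qquad\text{for all }a\ne t.
\]
In the proof of Theorem \ref{th:up}, the bound on $\delta$ is unchanged, and the density and tail bounds now hold for $\phi_t/\sqrt\kappa$. Outside an event of negligible probability, $\eta\ge C_2/4$ and $\max_t\|\phi_t\|\le\sqrt\kappa\ln N$. The configuration used there to exclude overestimation then satisfies the restriction for large $N$. In the case of underestimation, the restriction gives $\|X\|,\|X'\|\le L:=C'\sqrt\kappa\ln^3N$, so $X/L\in\mathcal B(\ep_N/\kappa)$. The density of $X/L$ is at most $C\ln^CN$, and Lemma \ref{lem:vol} gives the stated rate.\qed

\vspace{1em}
\noindent\textbf{Proof of Proposition \ref{pr:gauss}.}
The lower bound follows from the proof of Theorem \ref{th:low} with $d$ constant and the first bound in the proof of Lemma \ref{lem:ov}.

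For the upper bound, form $n$ orthonormal contrasts of the observations, and let $S$ be their Gram matrix divided by $N$. Let $\hat r$ be the number of eigenvalues of $S$ that exceed $(1+\ep_N)\lambda_n(S)$. Up to a scale factor, $S=XX^\top+\sigma^2I+E$. Here the rows of $X$ are independent with law $\mathcal N(0,\Lambda^\top\Lambda/N)$, $C_2\le\sigma^2\le C_1$, and $\|E\|$ satisfies the first bound in (\ref{eq:tail}). Since $n>r$, Weyl's inequality shows that $\hat r=r$ unless $\|E\|>c\ep_N$ or $\lambda_r(XX^\top)\le C\ep_N$. The first event has negligible probability. By (F2), the second has probability at most $C\ep_N^{(n-r+1)/2}\le C\ep_N^{(T-k)/2}$.\qed

\end{document}
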